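# Sharp limits on the permutation beta-min condition for Gaussian directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the smallest edge weight can be, taken over all the directed acyclic graphs (DAGs) that represent one Gaussian distribution. Suppose that the covariance eigenvalues are bounded above and below, that some connected component has $m\ge2$ nodes, and that all of these DAGs have in-degree at most $d$. We prove that one of them has a nonzero weight of size at most $Cm^{-1}e^{-cm/d}$. A family of trees attains this bound up to the values of $c$ and $C$. We assume neither faithfulness nor bounded degree. As a consequence, the guarantee of Aragam, Amini and Zhou for nonidentifiable DAGs can apply only when $n\gtrsim m^3\log p$, and this order is attained. The proof shows that some neighbourhood lattice has linear codimension, and then uses random conditioning sets to make partial correlations small without making them vanish.

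## 1 Introduction

A Gaussian distribution on $p$ variables is represented by one DAG for each ordering of the variables. A score-based estimator may select any of these orderings, so its analysis often has to control all of them. A common way to do so is a *permutation beta-min condition*, which asks that the nonzero weights be detectable in every ordering.

Aragam, Amini and Zhou [2, Theorem 4.1] use this condition to prove that penalized least squares recovers the support of a representing DAG from $n$ samples, with no identifiability assumption. Let $d$ be the largest in-degree and $\tau_*$ the smallest nonzero absolute weight, both over all orderings. Their theorem asks for $n\gtrsim d\log p$ and a penalty level $\lambda$ with

$$
\tau_*\gtrsim\lambda\gtrsim\sqrt{(d+1)\log p/n}. \tag{1}
$$

This appears to permit $p\gg n$ whenever $d$ is small. Whether it does depends on how large $\tau_*$ can be.

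We answer this question under the bounded eigenvalue assumption of [2]. If the largest connected component has $m$ nodes and $2\le d<m$, the best possible value is

$$
\tau_*\asymp m^{-1}e^{-\Theta(m/d)}. \tag{2}
$$

**Contributions** With bounded eigenvalues, we show the following.

1. The upper bound in (2) holds for every Gaussian distribution, and also for its smallest nonzero partial correlation. The constants do not depend on any degree, and no faithfulness is assumed.
2. A tree attains (2) for every pair $2\le d<m$.
3. Condition (1) forces $n\gtrsim m^3\log p$, and this order is sharp. A connected model therefore needs $n\gtrsim p^3\log p$ to satisfy it.
4. For each node, a single conditioning set exposes its dependence on a constant fraction of its component.

**Previous work** The permutation beta-min condition is due to van de Geer and Bühlmann [12], whose version exempts a fraction of the edges. The version for all edges appears in [2, 3]. Chang et al. [4] remark that it is restrictive. It can be avoided under equal error variances, where Gao et al. [7] find the optimal sample complexity.

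The closest work is that of Uhler et al. [11] on strong faithfulness [13], the assumption behind the high-dimensional analysis of the PC algorithm [8]. They bound the *volume* of edge weights that violate it, with lower bounds for trees, cycles and certain bipartite graphs. Their bounds give the scalings $p=o(\sqrt{n/\log n})$ for bounded-degree trees and $p=o((n/\log n)^{1/3})$ for stars. A volume bound leaves open whether other graphs, or carefully chosen weights, can do better. Our bound covers every graph and every well-conditioned choice of weights. To our knowledge, no such bound has been published.

We use the neighbourhood lattice of [1, 2]. Other borrowed ideas are identified in Section 5.

## 2 Background

Let $X\sim\mathcal N_p(0,\Sigma)$ with $\Sigma\succ0$. Following [2], let $\mathfrak D(\Sigma)$ be the set of weighted DAGs $B$ such that $\Sigma=(I-B)^{-T}\Omega(I-B)^{-1}$ for a positive diagonal $\Omega$. For $S\subset[p]_j:=[p]\setminus\{j\}$, let $\beta_j(S)$ be the coefficient vector of the regression of $X_j$ on $X_S$, padded with zeros. The columns of the members of $\mathfrak D(\Sigma)$ are exactly the vectors $\beta_j(S)$ [2, Appendix A.1].

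**Notation** For disjoint $T$ and $S$, we write $\Sigma_{T|S}$ for the covariance of $X_T$ given $X_S$, and call it a *minor* of $\Sigma$. Its entries are $\sigma_{ij|S}$, and the corresponding partial correlations are $r_{ij|S}$. We omit braces around singletons and write $\triangle$ for symmetric difference. Unmarked norms are Euclidean, spectral or $L^2$ norms.

### 2.1 Sparsity and signal strength

For nondiagonal $\Sigma$, define

$$
d=\max_{j,S}\|\beta_j(S)\|_0,\qquad
\tau_*=\min_{\beta_j(S)_i\ne0}|\beta_j(S)_i|,\qquad
\mu=\min_{r_{ij|S}\ne0}|r_{ij|S}|.
$$

This $d$ is the parameter used in the proofs of [2]. Their display (13) can also be read as counting all edges, which only makes (1) more restrictive. A distribution that is faithful to a DAG is $\lambda$-strongly faithful to it exactly when $\mu>\lambda$.

### 2.2 Blocks

The *blocks* of $\Sigma$ are the connected components of the graph of its nonzero entries. We call $\Sigma$ *irreducible* if it has one block, and write $m$ for the largest block size. Any $B\in\mathfrak D(\Sigma)$ is block diagonal for a given partition if and only if $\Sigma$ is. Thus the blocks are also the connected components of every representing DAG.

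## 3 Signal strength: Limits over all orderings

### 3.1 Assumptions

Our only assumption on $\Sigma$ is the standing one in [2].

**Condition 3.1** (Eigenvalues). *The eigenvalues of $\Sigma$ lie in $[1/K,K]$ for a fixed $K>1$.*

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change between occurrences.

We have $\beta_j(S\cup i)_i=r_{ij|S}(\sigma_{jj|S}/\sigma_{ii|S})^{1/2}$, and exchanging $i$ and $j$ inverts the last factor. Therefore

$$
\mu/K\le\tau_*\le\mu. \tag{3}
$$

So, up to the factor $K$, the beta-min condition of [2] is the quantitative part of strong faithfulness, with no restriction on which partial correlations vanish.

### 3.2 First main result: The smallest weight

**Theorem 3.1.** *Under Condition 3.1, if $m\ge2$ then*

$$
\tau_*\le\mu\le\frac Cm\,e^{-cm/d}.
$$

**Theorem 3.2.** *For all integers $2\le d<m\le p$, some $\Sigma$ with these parameters satisfies Condition 3.1 and*

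$$
\tau_*\ge\frac cm\,e^{-Cm/d}.
$$

The next result gives the range of the recovery theorem in [2]. Its constants may also depend on the constants in that theorem's hypotheses.

**Corollary 3.1.** *If Condition 3.1 and (1) hold and $m\ge2$, then $n\gtrsim m^3\log p$.*

*Conversely, suppose that $m\ge2$ divides $p$ and $n\ge Cm^3\log p$. Then some $\Sigma$ with all blocks of size $m$, and some $\lambda$, satisfy every hypothesis of [2, Theorem 4.1] with the minimax concave penalty (MCP).*

The proof in [2] recovers the supports of all the vectors $\beta_j(S)$ at once. Any method that does this while controlling false positives needs $n\gtrsim m^2e^{cm/d}$, at every well-conditioned $\Sigma$.

**Corollary 3.2.** *Under Condition 3.1 with $m\ge2$, there is a nonzero coefficient $\beta_j(S)_i$ with the following property. Every test of $\beta_j(S)_i=0$ that has level $\alpha$ over Gaussian distributions has power at most $\alpha+C\sqrt n\,m^{-1}e^{-cm/d}$ at $\Sigma$.*

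**Strong faithfulness** Theorem 3.1 gives $m\le C/\mu$ whatever the degrees are. Assumption (A4) of [8] requires $1/\mu=O(n^a)$ for some $a<1/2$, and allows the degrees to grow. If the eigenvalues are also bounded, this assumption confines every component to $O(n^a)$ nodes.

## 4 The neighbourhood lattice: Simultaneous dependence

Conditioning on a variable can create some dependencies and destroy others. Without faithfulness, there is no graph that tells us how to make many of them present at once. Our second result shows that this is always possible. It needs no beta-min condition.

**Theorem 4.1.** *Assume Condition 3.1, and let node $o$ lie in a block of size $m_o\ge2$. There is a set $S\subset[p]_o$ such that $r_{ok|S\setminus k}\ne0$ for at least $cm_o$ nodes $k\ne o$.*

The sets $T$ with $\beta_o(T)=\beta_o(S)$ form a subcube, the neighbourhood lattice of $S$ [1, Theorem 1]. Its fixed coordinates are exactly the nodes counted in Theorem 4.1. Thus some lattice of $o$ has codimension at least $cm_o$.

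## 5 Proof outline

For Theorem 4.1, we decide in stages which variables to condition on. An analogue of Tutte's deletion and contraction theorem for connected matroids [10] keeps the undecided variables connected to $o$. Each stage decides a smallest set that carries a fixed share of the remaining explained variance. That variance decays geometrically, and minimality lets us charge each stage to dependencies that survive to the end. The same decay gives the exponential factor in (2). It resembles the decay of inverses of band matrices [5].

Theorem 4.1 supplies a row of $N\gtrsim m$ nonzero partial covariances. Its bounded norm gives only $\mu\lesssim N^{-1/2}$. To reach $N^{-1}$, we use three observations.

1. A nonzero partial covariance cannot reach or cross zero by steps much smaller than $\mu$. Hence few variables can push it toward zero by such steps.
2. Adding a variable to the conditioning set and removing it have opposite effects. At a random conditioning set, the first observation therefore also limits the variables that push away from zero. Most entries of a suitable row must then be small.
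3. These entries must also be nonzero. We obtain this from an identity of Baxter and Spitzer for random walks [6], together with a quantitative form of Gaussian weak transitivity [9].

Together these replace a row by one with smaller entries and almost the same length. The losses are summable, so iterating costs no logarithmic factor.

## 6 Discussion

With bounded eigenvalues, condition (1) allows $p\gg n$ only when the distribution is a product of independent blocks of size $O((n/\log p)^{1/3})$.

**Eigenvalues** The bound on $\mu$ needs some conditioning assumption. Take the Cauchy matrix $\Sigma_{ij}=1/(x_i+x_j)$ with distinct $x_i>0$. Conditioning on $k$ multiplies row and column $i$ by $(x_i-x_k)/(x_i+x_k)$. Hence $|r_{ij|S}|=2\sqrt{x_ix_j}/(x_i+x_j)$ for every $S$, and $\mu$ can be arbitrarily close to one. We have not determined the best dependence on $K$ or the constant in the exponent.

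**Weaker conditions** Our results concern conditions imposed on every coefficient and every conditioning set. They do not rule out restricted strong faithfulness [11], the fractional condition of [12], or a beta-min condition on one identifiable DAG as in [2, Theorem 3.1]. Extending the nonidentifiable theory to large connected models requires a relaxation of this kind.

# Supplementary material

Appendix A develops the basic tools. Appendix B proves the main results, using one proposition whose proof is in Appendix C. Condition 3.1 is assumed throughout. It is preserved by taking minors and inverses.

## A Preliminaries

### A.1 Profiles

Fix a node $o$. Its *profile* at $S\subset[p]_o$ is the vector $q(S)=q^o(S)$, indexed by $[p]_o$, with

$$
q_k(S)=\begin{cases}\beta_o(S)_k=\sigma_{ok|S\setminus k}/\sigma_{kk|S\setminus k},&k\in S,\\ \sigma_{ok|S},&k\notin S.\end{cases}
$$

Up to signs, this is a row of the classical sweep of $\Sigma$ on $S$. In both cases,

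$$
K^{-1}|r_{ok|S\setminus k}|\le|q_k(S)|\le K|r_{ok|S\setminus k}|. \tag{4}
$$

For distinct $o,j,k$ with $o,j\notin S$, the Schur complement formula gives

$$
\sigma_{oj|S\triangle k}-\sigma_{oj|S}=\pm\,\omega\,q_k^o(S)\,q_k^j(S)\quad\text{for some }\omega\in[1/K,K]. \tag{5}
$$

The sign is $+$ if $k\in S$ and $-$ otherwise. We refer to this change of $S$ as *toggling* $k$.

**Lemma A.1** (Stability). *For $S,D\subset[p]_o$,*

$$
\|(q(S\triangle D)-q(S))_{D^c}\|\le2K\|q_D(S)\|.
$$

*Proof.* Let $M=\Sigma_{[p]_o[p]_o}$, $\beta=\beta_o(S)$ and $\gamma=\Sigma_{[p]_o,o}-M\beta$. Then $\beta$ is supported on $S$, $\gamma$ vanishes on $S$, and $q=\beta+\gamma$. Use primes for $S\triangle D$, and put $h=\beta-\beta'$. Since $Mh=\gamma'-\gamma$,

$$
h^TMh=\beta^T\gamma'+\beta'^T\gamma=\sum_{k\in D}q_kq'_k.
$$

Let $e$ equal $q'$ on $D$ and $q'-q$ elsewhere. Each $e_k$ is either $-h_k$ or $(Mh)_k$. Thus

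$$
\|e\|^2\le\|h\|^2+\|Mh\|^2\le2Kh^TMh\le2K\|q_D\|\,\|e\|.\qquad\square
$$

### A.2 Faces and energy

For disjoint $P,U\subset[p]_o$, the *face* $F=(P,U)$ consists of the sets $S$ with $P\subset S\subset P\cup U$. To *fix* $W\subset U$ is to pass to a face $(P\cup W',U\setminus W)$ with $W'\subset W$.

Let $y_F$ be the projection of $X_o$ onto $\operatorname{span}(X_{P\cup U})\ominus\operatorname{span}(X_P)$. Fixing a set shrinks this subspace. The *energy* of $F$ is

$$
E(F)=\|y_F\|^2=\sigma_{oo|P}-\sigma_{oo|P\cup U}.
$$

For $S\in F$, put $U_1=U\cap S$, $U_0=U\setminus S$ and $q=q(S)$. Splitting the last difference at $S$ gives

$$
E(F)=q_{U_1}^T\Sigma_{U_1|P}\,q_{U_1}+q_{U_0}^T(\Sigma_{U_0|S})^{-1}q_{U_0}.
$$

Consequently

$$
K^{-1}\|q_U(S)\|^2\le E(F)\le K\|q_U(S)\|^2\quad\text{for every }S\in F. \tag{6}
$$

Let $(X_k^*)_{k\ne o}$ be the basis dual to $(X_k)_{k\ne o}$ in their span. Define the seminorm

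$$
[h]_W^2=\sum_{k\in W}\big(\langle h,X_k\rangle^2+\langle h,X_k^*\rangle^2\big).
$$

Both bases have Gram matrices of norm at most $K$, so $[h]_W^2\le2K\|h\|^2$ for all $W\subset[p]_o$. Call $W\subset U$ *heavy* for $F$ if $[y_F]_W^2\ge E(F)/(4K)$.

**Lemma A.2.**

*(a) If $W\subset U$ and $\|q_{U\setminus W}(S)\|^2\le E(F)/(8K)$ for some $S\in F$, then $W$ is heavy for $F$.*

*(b) If each $F_{t+1}$ is obtained by fixing a heavy set of $F_t$, then $E(F_t)\le Ce^{-ct}E(F_0)$.*

*Proof.* (a) We may assume $E=E(F)>0$. The projection of $X_o$ onto the span of all other variables is

$$
y=\sum_{k\in S}q_kX_k+\sum_{k\in[p]_o\setminus S}q_kX_k^*.
$$

The vector $y_F$ is orthogonal to $X_k$ for $k\in P$, and to $X_k^*$ for $k\notin P\cup U$. By Cauchy–Schwarz and (6),

$$
E=\langle y_F,y\rangle\le\|q_W\|\,[y_F]_W+\|q_{U\setminus W}\|\sqrt{2KE}\le\sqrt{KE}\,[y_F]_W+E/2.
$$

Hence $W$ is heavy.

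(b) Write $y_t$, $E_t$ and $W_t$ for the projections, energies and fixed sets. Put $\eta=1/(128K^2)$, and suppose that $E_s>(1-\eta)E_0$. The subspaces are nested, so $\|y_0-y_t\|^2=E_0-E_t$. For $t<s$ it follows that

$$
[y_0]_{W_t}\ge\sqrt{E_t/(4K)}-\sqrt{2K\eta E_0}\ge\tfrac14\sqrt{E_0/K}.
$$

The sets $W_t$ are disjoint, so $sE_0/(16K)\le2KE_0$ and $s\le32K^2$. Thus any $\lfloor32K^2\rfloor+1$ consecutive steps multiply the energy by at most $1-\eta$. $\square$

**Lemma A.3.** *Let $A\succ0$ be irreducible of order at least two, and let $k$ be an index. Then deleting $k$ or conditioning on $k$ leaves an irreducible matrix.*

*Proof.* Otherwise each of the two matrices is block diagonal for some bipartition of the remaining indices. The set $Z=\{i\ne k:A_{ik}\ne0\}$ meets both parts of each bipartition, because a part that missed $Z$ would be disconnected from the other indices in $A$.

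The pairs in $Z$ separated by the first bipartition form a connected graph on $Z$. So one such pair $i,j$ is also separated by the second. Then $A_{ij}=0$ and $A_{ij}-A_{ik}A_{jk}/A_{kk}=0$, which contradicts $i,j\in Z$. $\square$

### A.3 Rows

Assume $m\ge2$. Let $\mathcal M$ consist of all minors of $\Sigma$ and of $\Sigma^{-1}$. This family is closed under taking minors. Since

$$
(\Sigma^{-1})_{P^c|P}=(\Sigma_{P^cP^c})^{-1}, \tag{7}
$$

every correlation in a member of $\mathcal M$ is, up to sign, a partial correlation of $\Sigma$. Setting $g=\mu/K$, we obtain the *gap property*:

$$
\text{every nonzero partial covariance of any }A\in\mathcal M\text{ has magnitude at least }g. \tag{8}
$$

A *row of length $N$ and height $h$* consists of $A\in\mathcal M$, an index $o$, and a set $T$ of $N$ other indices such that $0<|A_{ok}|\le h$ for all $k\in T$.

**Lemma A.4** (Decay). *In a row of length $N\ge1$, at least $N/2$ entries have magnitude at most $Ce^{-cN/d}\|A_{oT}\|/\sqrt N$.*

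*Proof.* Let $P$ be the conditioning set that defines $A$. Take $S=P$ if $A$ is a minor of $\Sigma$, and $S=[p]_o\setminus P$ if it is a minor of $\Sigma^{-1}$. By (4) and (7), $|A_{ok}|$ is within a factor $K^2$ of $|q_k(S)|$ for $k\in T$, where $q$ is the profile in $\Sigma$.

Start from the face $(S\setminus T,T)$. At any face $(P',U)$, the set $U\cap\operatorname{supp}\beta_o(P'\cup U)$ has at most $d$ elements. It is heavy by Lemma A.2(a), applied at $P'\cup U$. Fix it so that the new face still contains $S$.

After $\lfloor N/(4d)\rfloor$ steps, at most $N/4$ indices have been fixed. By (6) and Lemma A.2(b), the remaining set $U$ satisfies $\|q_U(S)\|\le Ce^{-cN/d}\|q_T(S)\|$. At most $N/4$ entries of $q_U(S)$ exceed $2\|q_U(S)\|/\sqrt N$ in magnitude. $\square$

## B Proofs of the main results

### B.1 Proof of Theorem 4.1

Restrict $\Sigma$ to the block of $o$, so that $p=m_o$. Begin with $F_0=(\emptyset,[p]_o)$. We construct faces $F_t=(P_t,U_t)$ for which $\Sigma_{U_t\cup o|P_t}$ is irreducible.

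If $U_t\ne\emptyset$, irreducibility gives $E(F_t)>0$, so the empty set is not heavy. The set $U_t$ is heavy by Lemma A.2(a). Let $W_t$ be a heavy set of minimum size. Fix its elements one at a time, using Lemma A.3 to preserve irreducibility. The process ends at a face $(S,\emptyset)$. We extend the sequence by repeating this face, with $W_t=\emptyset$.

By Lemma A.2(b), there is an integer $L=L(K)$ such that $E(F_{t+L})\le E(F_t)/(8K^2)$ for all $t$. Every $F_t$ contains $S$, so (6) gives

$$
\|q_{U_{t+L}}(S)\|^2\le E(F_t)/(8K).
$$

By Lemma A.2(a), the set $\operatorname{supp}q(S)\cap(U_t\setminus U_{t+L})$ is heavy for $F_t$. It therefore has at least $|W_t|$ elements. Each index belongs to at most $L$ of the sets $U_t\setminus U_{t+L}$, so

$$
m_o-1=\sum_t|W_t|\le L\|q(S)\|_0.
$$

The theorem now follows from (4). $\square$

### B.2 Proof of Theorem 3.1

The main step is the following proposition, proved in Appendix C.

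**Proposition B.1** (Compression). *There are constants $C_0$ and $\bar R$, depending only on $K$, with the following property. Suppose that $R\ge\bar R$ and that there is a row of length $N\ge1$ and height $gR$. Then there is a row of height $R^{7/8}/N$ and length at least*

$$
\Big(1-\frac{C_0}{\log R}\Big)N-C_0R^2,
$$

*provided this number is positive.*

Enlarge $\bar R$ so that $\log\bar R\ge64C_0$ and $\bar R\ge2^8$.

*The initial row.* Theorem 4.1 gives a profile $q^o(S)$ with at least $cm$ nonzero entries. Those outside $S$ form a row in $\Sigma_{S^c|S}$. Those inside $S$ correspond to nonzero entries in row $o$ of $(\Sigma_{S\cup o,S\cup o})^{-1}$, which lies in $\mathcal M$ by (7). Take the longer of these two rows and apply Lemma A.4, using $\|A_{oT}\|\le K$. We obtain a row of length $N\ge cm$ and height

$$
gR_0:=C_1e^{-c_1N/d}/\sqrt N.
$$

Put $\Lambda=1/(Ng)$. By (3) and $\mu=Kg$, it suffices to prove

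$$
\Lambda\ge ce^{cN/d}. \tag{9}
$$

We have $R_0^2=C_1^2\Lambda^2e^{-2c_1N/d}N$. If $R_0^2>N/(16C_0)$, then (9) follows. So assume $R_0^2\le N/(16C_0)$.

*Iteration.* Let $R_*=\max\{\bar R,(2\Lambda)^{16}\}$ and $R_{t+1}=R_t^{15/16}$. Let $s$ be the first index with $R_s\le R_*$.

Suppose that $t<s$ and that we have a row of height $gR_t$ with length in $[N/2,N]$. Proposition B.1 gives a row of height

$$
2R_t^{7/8}/N=2\Lambda gR_t^{7/8}\le gR_{t+1},
$$

which we truncate if its length exceeds $N$. The total loss of length over all steps is at most

$$
\sum_{t<s}\Big(\frac{C_0N}{\log R_t}+C_0R_t^2\Big)\le\frac{16C_0N}{\log\bar R}+2C_0R_0^2\le\frac{3N}8.
$$

The induction therefore reaches $t=s$. It yields a row of length at least $N/2$ whose entries have magnitudes in $[g,gR_*]$. Lemma A.4 gives $g\le Ce^{-cN/d}gR_*$, that is,

$$
R_*\ge ce^{cN/d}. \tag{10}
$$

*Conclusion.* If $R_*=(2\Lambda)^{16}$, then (10) implies (9). Otherwise $R_*=\bar R$, so (10) bounds $N/d$ by a constant, and it remains to show $\Lambda\ge c$.

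If $N\le8C_0\bar R^2$, this follows from $g\le1$. If $N>8C_0\bar R^2$, apply Proposition B.1 once more with $R=\bar R$. The new row has length at least $N/4-C_0\bar R^2>0$, so (8) gives $g\le2\bar R^{7/8}/N$. Hence $\Lambda\ge c$. $\square$

### B.3 Proof of Theorem 3.2

Attach $d$ paths to a central node, with lengths that sum to $m-1$ and differ by at most one. Put $\vartheta=(1-1/K)/3$. Let $W$ be the symmetric adjacency matrix with weight $\vartheta/\sqrt d$ on the edges at the centre and weight $\vartheta$ on the other edges.

The central star has norm $\vartheta$, and the remaining paths have norm at most $2\vartheta$. Thus $\|W\|\le1-1/K$, and $\Sigma=(I-W)^{-1}$ satisfies Condition 3.1.

For $U=S^c$ we have $\Sigma_{U|S}=\sum_{t\ge0}(W_{UU})^t$, and all terms are entrywise nonnegative. So $\sigma_{ij|S}\ne0$ exactly when the path from $i$ to $j$ avoids $S$. This path has at most $4m/d$ edges, and at most two of them meet the centre. Hence

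$$
\tau_*\ge\frac{\vartheta^{4m/d}}{Kd}\ge\frac cm\,e^{-Cm/d}.
$$

The support of $\beta_j(S)$ consists of the nodes in $S$ whose path to $j$ contains no other node of $S$. These are leaves of a subtree, so there are at most $d$ of them. Regressing the centre on its neighbours gives exactly $d$. Finally, add $p-m$ independent standard normal variables. $\square$

### B.4 Proofs of the corollaries

*Corollary 3.1.* By (1), Theorem 3.1 and $e^x\ge x$,

$$
n\gtrsim\frac{d\log p}{\tau_*^2}\gtrsim d\,e^{2cm/d}\,m^2\log p\gtrsim m^3\log p.
$$

For the converse, put $a=\min\{1,K-1\}$ and take every block equal to $I+(a/m)\mathbf 1\mathbf 1^T$. Suppose $S$ contains $s$ nodes from the block of $j$. Each of them has coefficient $a/(m+as)$ in $\beta_j(S)$, and all other coefficients vanish. Thus $d=m-1$ and $\tau_*\ge a/(2m)$.

Take $\lambda$ to be a small constant times $1/m$. For $n\ge Cm^3\log p$, both (1) and $n\gtrsim d\log p$ hold. The MCP requires no incoherence condition. The remaining hypothesis, Condition 4.1 of [2], is

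$$
\rho_\lambda(B)/\operatorname{tr}\Omega\gtrsim\sqrt{(d+1)\log p/n}
$$

for a pair $(B,\Omega)$ of minimum trace, where $\rho_\lambda$ is the penalty. Every representing DAG has $p(m-1)/2$ edges, each with penalty of order $m^{-2}$, and $\operatorname{tr}\Omega\le2p$. So the left side is at least $c/m$, while the right side is at most $1/(m\sqrt C)$. $\square$

*Corollary 3.2.* Choose $i,j,S'$ with $|r_{ij|S'}|=\mu$, and let $S=S'\cup i$. Replace the conditional law of $(X_i,X_j)$ given $X_{S'}$ by the product of its marginals. Keep the law of $X_{S'}$ and the conditional law of all other variables given $X_{S\cup j}$.

The new distribution is Gaussian and has $\beta_j(S)_i=0$. The Kullback–Leibler divergence of the original law from it is $-\frac12\log(1-\mu^2)$. This is at most $K^2\mu^2/2$, because $1-\mu^2=\sigma_{jj|S}/\sigma_{jj|S'}\ge K^{-2}$. By Pinsker's inequality, the power is at most $\alpha+K\mu\sqrt n/2$. Now apply Theorem 3.1. $\square$

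## C Proofs of technical results

In this appendix, partial covariances and profiles are computed in a fixed $A\in\mathcal M$. Equation (5) and Lemma A.1 apply to $A$.

### C.1 Small steps toward zero

**Lemma C.1.** *Let $o,j\notin S$ be distinct, with $f=\sigma_{oj|S}\ne0$. Let $x,y>0$ satisfy $xy\le g/(7K)$. Let $G$ be a set of indices $k\ne o,j$ such that*

$$
x\le|q_k^o(S)|\le2x,\qquad y\le|q_k^j(S)|\le2y,\qquad f\cdot(\sigma_{oj|S\triangle k}-f)<0.
$$

*Then $|G|\le C|f|/(xy)$.*

*Proof.* We toggle distinct elements of $G$ in succession. Let $D$ be the set toggled so far. By Lemma A.1, at most $64K^2|D|$ coordinates of $q^o$ outside $D$ have changed by more than $x/2$. The same bound holds for $q^j$ with $y/2$.

While $129K^2|D|<|G|$, we can therefore choose $k\in G\setminus D$ in neither exceptional set. By (5), toggling $k$ changes the current partial covariance in the direction opposite to $f$. The size of the change lies between $xy/(4K)$ and $25Kxy/4<g$. By (8) the current value has magnitude at least $g$, so the new value is nonzero and has the same sign.

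We can thus make at least $|G|/(129K^2)$ steps. Each reduces the magnitude by at least $xy/(4K)$, and the total reduction is at most $|f|$. $\square$

### C.2 A bound for random walks

**Lemma C.2.** *If $Y_t$ is the sum of the first $t$ terms of an i.i.d. real sequence, then*

$$
\sum_{t\ge1}t^{-1}\,\mathbb P(1/2\le Y_t\le3/2)\le5.
$$

*Proof.* Let $\zeta=\inf\{t:Y_t>0\}$. The Baxter–Spitzer identity [6, Section XVIII.3], in Laplace transform form, states that for $0<s<1$ and $v\ge0$,

$$
\sum_{t\ge1}\frac{s^t}t\,\mathbb E[e^{-vY_t};Y_t>0]=-\log\big(1-\mathbb E[s^\zeta e^{-vY_\zeta};\zeta<\infty]\big).
$$

Subtract the case $v=2$ from the case $v=1$. Since $1-ux^2\le2(1-ux)$ for $u,x\in[0,1]$, the difference is at most $\log2$. The function $e^{-y}-e^{-2y}$ is positive for $y>0$ and at least $1/6$ on $[1/2,3/2]$. Letting $s\uparrow1$ bounds the required sum by $6\log2<5$. $\square$

### C.3 Proof of Proposition B.1

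Let the given row be $b_k=A_{ok}$, $k\in T$. Put $z=R^{1/4}$ and $\delta=500/\log z$. We take $\bar R$ large enough for each estimate below, and in particular so that $\delta\le1/4$.

The magnitudes $|b_k|$ lie in the four intervals $[gz^i,gz^{i+1}]$, $0\le i\le3$. Let $[a,az]$ be the first of these that contains at least $\delta N$ of them, and let $J$ be the corresponding set of indices. Delete from $T$ the indices with $|b_k|<a$, of which there are at most $3\delta N$. Restrict $A$ to $T\cup o$. We now have

$$
g\le a\le|b_k|\le gR\le az^4\quad(k\in T),\qquad az\le gR.
$$

**Step 1: A random conditioning set that preserves most of the row.** Let $t\in[1,z^{0.1}]$ be an integer, to be chosen below. Define

$$
\epsilon=tz^{-2.2},\qquad \epsilon_k=\epsilon a/|b_k|\le\epsilon\le z^{-2.1}.
$$

Take independent $\nu_k\sim\operatorname{Poisson}(\epsilon_k)$, and set $S=\{k\in T:\nu_k\ge1\}$.

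Write $M=A_{TT}$, and let $M^\circ$ be its off-diagonal part, so that $\|M^\circ\|\le K$. We compare $\beta=\beta_o(S)$ with the vector $\widetilde\beta_k=\nu_kb_k/M_{kk}$, which is linear in the $\nu_k$. First,

$$
\mathbb E\|\widetilde\beta\|^2\le C\sum_k\epsilon_kb_k^2\le C\epsilon z^4a^2N\le Cz^{1.9}a^2N. \tag{11}
$$

Both vectors are supported on $S$, and for $k\in S$,

$$
(M(\widetilde\beta-\beta))_k=(\nu_k-1)b_k+(M^\circ\widetilde\beta)_k.
$$

The last term is independent of $\nu_k$. Also, $\mathbb P(k\in S)\le\epsilon$ and $\mathbb E[(\nu_k-1)^2;\nu_k\ge1]\le\epsilon_k^2$. Since $\|(M_{SS})^{-1}\|\le K$,

$$
\mathbb E\|\widetilde\beta-\beta\|^2\le C\epsilon\sum_k\epsilon_kb_k^2\le Cz^{-0.2}a^2N. \tag{12}
$$

Let $\gamma=b-M\beta$. It vanishes on $S$ and equals $\sigma_{ok|S}$ elsewhere. Call $k\in T$ *regular* if

$$
|\gamma_k|\ge|b_k|/4\quad\text{and}\quad|\gamma_k-b_k|\le az.
$$

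Regular indices lie outside $S$. An irregular index satisfies at least one of

$$
|(M\beta)_k|>az,\qquad |(M(\widetilde\beta-\beta))_k|\ge a/4,\qquad (M\widetilde\beta)_k/b_k\in[1/2,3/2].
$$

By (11) and (12), the expected number of indices of the first two kinds is at most $Cz^{-0.1}N$.

For each $k$, additivity of Poisson variables shows that $(M\widetilde\beta)_k/b_k$ has the law of a random walk at time $t$. Sum Lemma C.2 over $k$, and use $\sum_{t\le z^{0.1}}1/t\ge0.1\log z$. For some $t$, the expected number of indices of the third kind is at most $50N/\log z$. Fix this $t$. Then

$$
\mathbb E\,\#\{\text{irregular indices}\}\le\delta N/8. \tag{13}
$$

**Step 2: Few pairs have a large covariance and a small step.** Put $h=z^{3.5}/N=R^{7/8}/N$ and $c_2=1/(7K^3)$. For $j\in J$ and $k\in T\setminus j$, call $(j,k)$ *large at $S$* if both indices are regular and

$$
|\sigma_{jk|S}|>h,\qquad|\sigma_{ok|S}\,\sigma_{jk|S}|\le c_2g.
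$$

We claim that for each $j\in J$,

$$
\mathbb E\,\#\{k:(j,k)\text{ is large}\}\le CNz^{-0.3}\log z. \tag{14}
$$

Suppose $(j,k)$ is large at $S$. Then $0<|\sigma_{oj|S}|\le2az$. By (5), adding $k$ changes this covariance by a nonzero amount smaller than $g$. By (8), its sign is preserved. Let $S'$ be whichever of $S$ and $S\cup k$ gives it the larger magnitude. Then:

- (i) $j\notin S'$ and $0<|\sigma_{oj|S'}|\le3az$.
- (ii) Toggling $k$ at $S'$ moves this covariance toward zero.
- (iii) $|q_k^o(S')|\ge|b_k|/(4K)$, $\ |q_k^j(S')|\ge h/K$, and $|q_k^o(S')q_k^j(S')|\le g/(7K)$.

Property (iii) holds because adding $k$ divides both profile entries by $\sigma_{kk|S}$.

Let $G(S')$ be the set of $k\in T\setminus j$ that satisfy (ii) and (iii), taken to be empty if (i) fails. The map $(S,k)\mapsto(S',k)$ is injective, since $S=S'\setminus k$. Write $\pi$ for the probability mass function of the random set. For $k\notin S$ we have $\pi(S\cup k)/\pi(S)=e^{\epsilon_k}-1\ge\epsilon_k$. Since $\epsilon_k\le1$, it follows that $\pi(S)\le\pi(S')/\epsilon_k$ for either choice of $S'$. The expectation in (14) is therefore at most

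$$
\max_{S'}\sum_{k\in G(S')}\frac{|b_k|}{\epsilon a}. \tag{15}
$$

Partition $G(S')$ according to $|q_k^o(S')|\in[x,2x)$ and $|q_k^j(S')|\in[y,2y)$, where $x=2^ia/(4K)$ and $y=2^lh/K$ for integers $i,l\ge0$. A nonempty class has $xy\le g/(7K)$. By Lemma C.1, it has at most $Caz/(xy)$ elements. Each of its elements satisfies $|b_k|\le\min\{8Kx,az^4\}$. Hence (15) is at most

$$
\frac{Cz}{\epsilon}\sum_y\frac1y\sum_x\min\Big\{8K,\frac{az^4}x\Big\}\le\frac{Cz\log z}{\epsilon h}\le CNz^{-0.3}\log z,
$$

where we used $\epsilon\ge z^{-2.2}$. This proves (14).

**Step 3: The new row.** By (13), (14) and Markov's inequality, some realization of $S$ has at most $\delta N/2$ irregular indices and at most $C|J|Nz^{-0.3}\log z$ large pairs. At least half of $J$ is then regular. So some regular $j\in J$ belongs to at most $CNz^{-0.3}\log z\le\delta N$ large pairs $(j,k)$.

Fix this $S$ and $j$. Discard $j$, the irregular indices, and every $k$ for which $(j,k)$ is large. Also discard every remaining $k$ with

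$$
\max\{|\sigma_{ok|S}|,|\sigma_{jk|S}|\}>c_2/(2R).
$$

Rows of a minor have norm at most $K$, so this last rule removes at most $CR^2$ indices. At least $(1-5\delta)N-CR^2$ indices remain.

Let $k$ be one of them. Regularity gives $0<|\sigma_{ok|S}|\le2gR$ and $0<|\sigma_{oj|S}|\le2gR$. Consequently

$$
|\sigma_{ok|S}\,\sigma_{jk|S}|\le c_2g,\qquad 0<|\sigma_{oj|S}\,\sigma_{ok|S}|\le c_2g.
$$

Since $(j,k)$ is not large, the first inequality implies $|\sigma_{jk|S}|\le h$. By the second inequality and (5), $\sigma_{jk|S\cup o}$ differs from $\sigma_{jk|S}$ by a nonzero amount smaller than $g$. If $\sigma_{jk|S}$ were zero, this would contradict (8).

The entries $\sigma_{jk|S}$ therefore form a row of height $h=R^{7/8}/N$ and length at least $(1-C_0/\log R)N-C_0R^2$. $\square$
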